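# LOCAL NULL CONTROLLABILITY OF QUASILINEAR PARABOLIC PDEs BY A SINGLE PURELY TIME-DEPENDENT CONTROL IN DIMENSIONS TWO AND THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\partial_t y-\nabla\cdot\xi(y)\mu\nabla y=u(t)\mathbf 1_E$ on a bounded Lipschitz domain in dimension two or three, with mixed boundary conditions and a coefficient $\mu$ of bounded variation. For constant $\xi$, no finite number of actuators yields null controllability. We prove that one suitably constructed set $E$ suffices whenever $\xi-\xi(0)$ has a zero of finite order $n-1$ at the origin. In any given time, all sufficiently small bounded initial states can then be steered exactly to zero by a smooth scalar control with small support. Such sets can be chosen independently of $\xi$, and they are dense among the measurable subsets of the domain. The cost of control satisfies a Hölder bound with every exponent below $1/n$. For short times, no exponent above $1/n$ is possible.

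## 1. Introduction

This paper asks how few actuators, and how little activity time, are needed to bring a quasilinear diffusion process exactly to rest. We study the system

$$
\begin{cases}\partial_t y-\nabla\cdot\xi(y)\mu\nabla y=Bu:=\sum_{i=1}^m u_i(t)\,b_i&\text{on }(0,T)\times\Omega,\\ y(0)=y_0&\text{on }\Omega,\end{cases}\tag{Eq}
$$

where $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. The actuators $b_i$ are fixed, and the controls $u_i$ are functions of time alone.

Hoppe and Neitzel [15] analyze optimal control of (Eq) with seven sparsity enforcing penalizers $j_1,\dots,j_7$, building on [14, 21]. These functionals reduce the number of actuators in use, their time of activity, or both. The optimality conditions in [15] describe the resulting sparsity patterns. They do not say what such sparse controls can achieve.

For constant $\xi$ there is a classical limit. One actuator can give null controllability if $d=1$ [13]. For $d\ge2$, the reciprocals of the eigenvalues are not summable, and a Müntz-type argument excludes null controllability for every finite family of actuators; *cf.* [5]. This applies in particular to the linearization of (Eq) at zero.

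We show that the limit disappears when the diffusion depends on the state. If, for instance, $\xi$ is smooth and $\xi'(0)\neq0$, then one actuator $b_1=\mathbf 1_E$ makes (Eq) locally null controllable in arbitrarily short time. For real-analytic $\xi$ this gives a dichotomy: one actuator suffices if $\xi$ is nonconstant, and no finite number suffices otherwise.

Let us relate this to the literature. Local null controllability of quasilinear parabolic equations is known for controls depending on both space and time, see, *e.g.*, [17]. There it is inherited from the linearization. For finitely many scalar controls, the method of Agrachev and Sarychev [1] uses the nonlinearity to obtain approximate controllability and controllability in finite-dimensional projections; see [19] for semilinear heat equations in any dimension. The exact results for scalar bilinear controls in [2, 12] rest on a controllable linearization.

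The closest work is due to Beauchard and Marbach [6]. In one space dimension, they construct a nonlinearity for which a scalar control recovers, at quadratic order, infinitely many directions lost at linear order. Their controls lie in negative Sobolev spaces, and they ask whether such a recovery is possible with smooth controls and quadratic cost. In our setting the nonlinearity is prescribed, and the controls are smooth. We reach every cost exponent below $1/2$, but not the endpoint in their question; see Section 5. We know of no published result on exact local null controllability of (Eq) with finitely many controls for $d\ge2$.

Several ingredients of our proof are established ideas. We use power series expansions as in [10], convexification by fast oscillations as in [1], and the dependence of the quadratic response on the control frequency as in [6]. We alternate control of low modes with free dissipation as in Lebeau and Robbiano [16]; see also [18].

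The new ingredient is the actuator. The set $E$ contains fine gratings, and a grating with wave number $\kappa$ changes its averaged nonlinear response when the control frequency passes through $\kappa^2$. We show that $L^2$ gratings can be addressed separately at a cost of $e^{CL}$. Dissipation absorbs this cost once all modes with eigenvalues up to some $\Lambda\gg L$ are controlled. There are about $\Lambda^{d/2}$ such modes, so the gratings are numerous enough when $d\le3$. No Carleman estimate is needed unless $E$ has to lie in a prescribed subdomain. This allows us to admit discontinuous coefficients and mixed boundary conditions, as [15] does.

## 2. Problem setting and main results

### 2.1. Notation and assumptions

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L^1(\Omega)$, $L^\infty(\Omega)$. Lebesgue measure is denoted by $|\cdot|$ and the symmetric difference of sets by $\triangle$.

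**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded, connected Lipschitz domain. The Dirichlet part $\Gamma_D\subset\partial\Omega$ is closed, and it is either empty or has positive surface measure. The matrix field $\mu$ is real, symmetric, bounded and uniformly positive definite, with entries in $BV(\Omega)$.

This includes coefficients that are constant on finitely many Lipschitz subdomains. Let $V$ be the $H^1(\Omega)$-closure of the smooth functions vanishing near $\Gamma_D$. Let $A=-\nabla\cdot\mu\nabla$ be the self-adjoint operator in $L^2(\Omega)$ with form domain $V$. Its kernel consists of the constants if $\Gamma_D=\emptyset$, and is trivial otherwise. We fix a real orthonormal eigenbasis $(\varphi_j)$ with eigenvalues $\lambda_1\le\lambda_2\le\dots$, and set

$$
X_\Lambda:=\operatorname{span}\{\varphi_j:\lambda_j\le\Lambda\},\qquad \|v\|_*:=\|(1+A)^{-1/2}v\|.
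$$

**Assumption 2.2.**

1. The function $\xi\colon\mathbb R\to\mathbb R$ is continuous, and $0<\xi_\bullet\le\xi\le\xi^\bullet<\infty$.
2. There are an integer $n\ge2$ and $\xi_1\neq0$ such that $\xi(s)=\xi(0)+\xi_1s^{n-1}+O(|s|^n)$ as $s\to0$.

The second condition holds for every nonconstant real-analytic $\xi$. With $\Xi(s):=\int_0^s\xi$, we understand (Eq) as

$$
\partial_ty+A\Xi(y)=Bu,\qquad y\in L^2(0,T;V)\cap H^1(0,T;V^*).
$$

For $y_0\in L^2(\Omega)$ and $Bu\in L^2(0,T;V^*)$ there is exactly one solution. Existence follows from Schauder's theorem, and uniqueness from testing the difference of two equations with $(1+A)^{-1}(y_1-y_2)$. When the assumptions of [15] also hold, this is the solution considered there.

Only for localizing the actuator will we use the following spectral inequality: for every measurable $F\subset\Omega$ with $|F|>0$ there is $C>0$ such that

$$
\|\varphi\|\le Ce^{C\sqrt\Lambda}\|\varphi\|_{L^2(F)}\qquad\forall\Lambda\ge1,\ \varphi\in X_\Lambda.\tag{S}
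$$

It holds for Lipschitz $\mu$ on $W^{2,\infty}$-domains with pure Dirichlet or pure Neumann conditions, by Theorem 1 of [7]. It also holds for the Dirichlet Laplacian on locally star-shaped Lipschitz domains, by Theorems 3 and 5 of [3].

### 2.2. Main results

**Theorem 2.3** (One actuator suffices). *Let Assumption 2.1 hold. For every measurable $F\subset\Omega$ and $\eta>0$ there is a measurable set $E\subset\Omega$ with $|E\triangle F|<\eta$ that has the following property.*

*Let $\xi$ satisfy Assumption 2.2, and let $T,\rho>0$, $p\in\mathbb N_0$ and $0<\theta<1/n$. Then there is $\varepsilon_0>0$ such that for every $y_0$ with $\|y_0\|_\infty\le\varepsilon_0$ there is $u\in C_c^\infty(0,T)$ for which the solution of* (Eq) *with $m=1$, $b_1=\mathbf 1_E$ satisfies*

$$
y(T)=0,\qquad\text{and}\qquad \|u\|_{C^p([0,T])}\le\|y_0\|_\infty^\theta,\qquad|\operatorname{supp}u|\le\rho.
$$

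*If* (S) *holds and $F$ is open and nonempty, then $E$ can in addition be chosen as a compact subset of $F$.*

The same set $E$ serves all $\xi$, and there is no restriction on the parity of $n$ or the sign of $\xi_1$. The next theorem shows that the nonlinearity is indispensable and that $1/n$ is the critical exponent. Its first part is essentially classical, *cf.* [5, 13], and we include a short proof in the form needed here.

**Theorem 2.4** (Sharpness). *Let Assumption 2.1 hold and let $m\in\mathbb N$.*

1. *Let $\xi>0$ be constant and $b_1,\dots,b_m\in V^*$. For infinitely many $j$, no nonzero multiple of $\varphi_j$ can be steered to zero in any finite time by a square integrable control.*
2. *Let Assumption 2.2 hold, and let $b_1,\dots,b_m\in L^\infty(\Omega)$ and $\theta>1/n$. If $T$ is sufficiently small, there are no $C,\varepsilon_0>0$ such that every $y_0$ with $\|y_0\|_\infty\le\varepsilon_0$ can be steered to zero in time $T$ by a square integrable control with $\|u\|_{L^1(0,T;\mathbb R^m)}\le C\|y_0\|_\infty^\theta$.*

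For the optimal control problems of [15] we obtain the following consequence, with no smallness condition on $y_0$.

**Corollary 2.5** (Exact terminal constraints). *Let Assumptions 2.1 and 2.2 hold, and let $m=1$, $b_1=\mathbf 1_E$ with $E$ as constructed for Theorem 2.3. Let $y_0\in L^2(\Omega)$, and let $u_a<0<u_b$ be constants. For all sufficiently large $T$ there is $u\in C_c^\infty(0,T)$ with $u_a\le u\le u_b$ and $y(T)=0$. For such $T$, the problem*

$$
\min\ \tfrac12\|y-y_d\|^2_{L^2((0,T)\times\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(0,T)}+\beta j(u)\quad\text{s.t. (Eq)},\ \ u_a\le u\le u_b,\ \ y(T)=0
$$

*has a solution for all $y_d\in L^2((0,T)\times\Omega)$, $\alpha,\beta\ge0$, and all convex continuous $j\colon L^2(0,T)\to\mathbb R$. This includes $j_1,\dots,j_7$ from* [15].

### 2.3. Overview of the proofs

Section 3 constructs $E$ and concerns only the linear operator $A$. Its outcome is Proposition 3.5, which represents any low-frequency function by time averages of $n$-th powers of linear responses. Section 4 turns this representation into controls for (Eq) and proves the main results. Section 5 applies them to the model problem of [15].

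Throughout, $c,C>0$ are generic constants. They may depend on the data and on $E$, but never on the generation index $k$ introduced below or on $y_0$.

## 3. Construction of the actuator and its averaged response

### 3.1. Auxiliary results for the linear operator

The semigroup $e^{-tA}$ is positive and contractive on $L^\infty$. It has Gaussian upper bounds and is holomorphic on $L^1$; see [4] or Chapters 4 and 6 of [20]. By holomorphy and duality,

$$
\mathcal R_\omega:=i\omega(i\omega+A)^{-1}\quad\text{is bounded on $L^1$ and on $L^\infty$, uniformly for large }\omega>0.\tag{3.1}
$$

The Gaussian bounds give $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-d/4}$ for $t\le1$. Hence, for $\Lambda\ge1$ and $\varphi\in X_\Lambda$,

$$
\|\varphi\|_\infty\le C\Lambda^{d/4}\|\varphi\|,\qquad\|\nabla\varphi\|\le C\Lambda^{1/2}\|\varphi\|,\qquad\dim X_\Lambda\le C\Lambda^{d/2}.\tag{3.2}
$$

We treat both assertions of Theorem 2.3 together by means of an operator $\mathcal G$.

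* **General case.** If $\Gamma_D\ne\emptyset$, let $\mathcal G:=A^{-1}/\|A^{-1}\|_{L^\infty\to L^\infty}$. If $\Gamma_D=\emptyset$, let $\mathcal Gv$ be the mean value of $v$.
* **Localized case.** If (S) is assumed and $E\subset F$ is required, let $\mathcal G$ be the identity.

In each case $\mathcal G$ is positive and contractive on $L^\infty$ and, by symmetry, on $L^1$.

**Lemma 3.1.** *Let $|E|>0$, $b:=\mathbf 1_E$, $g:=\mathcal Gb$ and $Y:=\operatorname{span}\{b,g\}$.*

1. *For all $\Lambda\ge1$ and $\varphi\in X_\Lambda$ we have $\int_\Omega g\varphi^2\,dx\ge ce^{-C\sqrt\Lambda}\|\varphi\|^2$.*
2. *For every $h\in Y$ there are $\beta_1,\beta_2\in\mathbb R$ with $Ah=\beta_1Ab+\beta_2b$ in $\operatorname{Dom}(A)^*$ and $|\beta_1|+|\beta_2|\le C\|h\|$.*

*Proof.* Part 2 holds because either $g=b$ or $Ag\in\mathbb Rb$. Part 1 is (S) in the localized case, and it is trivial if $g$ is constant.

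In the remaining case, $g$ is a nonzero, nonnegative supersolution. Since $\Omega$ is Lipschitz, each point $x$ is joined to a fixed ball on which $g$ has positive integral by a Harnack chain of length at most $C(1+|\log\operatorname{dist}(x,\partial\Omega)|)$. The weak Harnack inequality therefore gives $g\ge c\operatorname{dist}(\cdot,\partial\Omega)^C$ a.e. By (3.2), a boundary layer of width $c\Lambda^{-d/2}$ carries at most half of $\|\varphi\|^2$. Thus $\int g\varphi^2\ge c\Lambda^{-C}\|\varphi\|^2$. $\square$

### 3.2. The set $E$

We construct $E$ in generations $k\ge k_0$. Generation $k$ uses the parameters

$$
L:=4^k,\qquad\vartheta:=e^{-20L},\qquad\Lambda:=L^{5/4},\qquad\tau:=L^{-1/8},\qquad X:=X_\Lambda,\qquad N:=2\dim X.
$$

We write $\vartheta_k,\tau_k$ when the generation matters, and note that $\vartheta_{k+1}=\vartheta_k^4$. Let $P$ be the orthogonal projection onto $X$. Since $d\le3$, (3.2) gives $N\le CL^{15/8}$. For large $k_0$ we therefore have

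$$
2\le N\le L^2,\qquad\|\varphi\|_\infty+\|\nabla\varphi\|\le CL\|\varphi\|\quad\forall\varphi\in X.\tag{3.3}
$$

Let $E_{k_0-1}\subset\Omega$ be a nonempty finite union of closed cubes whose symmetric difference with $F$ has measure less than $\eta/2$. In the localized case we take it inside $F$. This set is chosen independently of $k_0$. We then enlarge $k_0$ until $|\Omega|\sum_{k\ge k_0}\vartheta_k<\frac12\min(\eta,|E_{k_0-1}|)$.

Suppose that $E_{k-1}$ has been defined. Put $g_k:=\mathcal G\mathbf 1_{E_{k-1}}$ and, for $1\le i\le N/2$ and $1\le j\le N$,

$$
a_{2i-1}:=\frac{g_k}N\Big(1+\frac{\varphi_i}{\|\varphi_i\|_\infty}\Big),\qquad a_{2i}:=\frac{g_k}N\Big(1-\frac{\varphi_i}{\|\varphi_i\|_\infty}\Big),\qquad s_j:=\frac jL\in(0,L].
$$

Then $a_j\ge0$ and $\sum_ja_j=g_k\le1$.

Let $\mathcal Q_k$ be the family of closed cubes of the grid with side $\vartheta^4$ that are contained in $\Omega\setminus\partial E_{k-1}$. Each of them lies either inside or outside $E_{k-1}$. By slicing $q\in\mathcal Q_k$ perpendicularly to the $x_2$-axis, choose disjoint open boxes $q_1,\dots,q_N\subset q$, possibly empty, with

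$$
|q_j|=\vartheta e^{-s_j/2}\int_qa_j\,dx.\tag{3.4}
$$

Every nonempty box has length $\vartheta^4$ in the $x_1$-direction. Let $\mu^q$ be the mean value of $\mu$ over $q$, and define

$$
\kappa_{q,j}:=\frac{\vartheta^{-11}e^{s_j}}{\sqrt{\mu^q_{11}}},\qquad H_k:=\bigcup_{q\in\mathcal Q_k}\bigcup_{j=1}^N\{x\in q_j:\sin(\kappa_{q,j}x_1)<0\},\qquad E_k:=E_{k-1}\triangle H_k.
$$

Since $|H_k|\le\vartheta_k|\Omega|$, the functions $\mathbf 1_{E_k}$ converge in $L^1$ to some $b:=\mathbf 1_E$, with $|E|>0$ and $|E\triangle F|<\eta$. In the localized case, $H_k$ is an open subset of $E_{k-1}$, so $E=\bigcap_kE_k$ is a compact subset of $F$. The construction does not involve $\xi$. From now on, $g$ and $Y$ refer to this set $E$.

For a set $\Sigma$ write $U_t(\Sigma):=\{x\in\Omega:\operatorname{dist}(x,\Sigma)\le t\}$. Let $\Sigma_k$ be the union of $\partial\Omega$, $\partial E_{k-1}$ and the boundaries of all boxes of generation $k$.

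**Lemma 3.2.** *For all $t>0$,*

$$
|U_t(\partial E_k)|\le C\vartheta^{-12}t,\qquad|U_t(\Sigma_k)|\le CN\vartheta^{-4}t.
$$

*Moreover, $\|b-\mathbf 1_{E_k}\|_1\le C\vartheta^4$, $\|g-g_k\|_1\le C\vartheta$, and $|\Omega\setminus\bigcup\mathcal Q_k|\le C\vartheta$.*

*Proof.* The first two estimates are trivial for $t>\vartheta^4$, so let $t\le\vartheta^4$. There are at most $CN\vartheta^{-4d}$ boxes, and the $t$-neighborhood of a face of a box has measure at most $C\vartheta^{4(d-1)}t$. Box boundaries thus contribute at most $CN\vartheta^{-4}t$.

Each box contains at most $Ce^L\vartheta^{-7}$ faces of its grating. Hence $|U_t(\partial H_k)|\le CNe^L\vartheta^{-11}t\le C\vartheta^{-12}t$, and this bound holds for all $t>0$. Summing over generations and using $\partial E_k\subset\partial E_{k-1}\cup\partial H_k$ gives the first estimate.

In particular, $|U_t(\partial E_{k-1}\cup\partial\Omega)|\le C\vartheta^{-3}t$ for all $t>0$. This yields the second estimate and, with $t=\sqrt d\,\vartheta^4$, the last one. The $L^1$-estimates follow from $|H_k|\le\vartheta_k|\Omega|$. $\square$

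### 3.3. Response to a single frequency

Set $\zeta_\omega:=\mathcal R_\omega b$ and

$$
D_\omega(\varphi):=\int_\Omega\varphi\,b\,(1-\operatorname{Re}\zeta_\omega)\,dx.
$$

The contribution of one grating to $D_\omega$ is described by the function

$$
G(s):=e^{s/2}\sum_{l\ge1\text{ odd}}\frac2{\pi^2l^2}\,\frac{l^4}{l^4+e^{4s}}.
$$

**Lemma 3.3.** *Let $k$ be large, $|s|\le14L$ and $\omega:=\vartheta^{-22}e^{2s}$, so that $\vartheta^{-20}\le\omega\le\vartheta^{-24}$. For $\varphi\in X$ with $\|\varphi\|=1$, put $M_j:=(a_j,\varphi)$. Then*

$$
\Big|D_\omega(\varphi)-\vartheta e^{-s/2}\sum_{j=1}^NM_jG(s-s_j)\Big|\le CL\vartheta^2.
$$

*Proof.* We proceed in three steps.

I. *The cell problem.* Let $S:=\mathbf 1_{\{\sin>0\}}$ on $\mathbb R$. For $r>0$, the $2\pi$-periodic solution of $irW_r-W_r''=irS$ is the convolution of $S$ with $\frac12\sqrt{ir}\,e^{-\sqrt{ir}\,|\cdot|}$. Hence $|W_r|\le C$ and $|W_r'|\le C\sqrt r$. From $S(t)=\frac12+\sum_{l\text{ odd}}\frac2{\pi l}\sin(lt)$ and Parseval's identity we get

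$$
\frac1{2\pi}\int_0^{2\pi}S\,(1-\operatorname{Re}W_r)\,dt=\sum_{l\ge1\text{ odd}}\frac2{\pi^2l^2}\,\frac{l^4}{l^4+r^2}.\tag{3.5}
$$

II. *An approximate resolvent.* On $q_j$ we have $\mathbf 1_{E_k}=S(\kappa_{q,j}x_1+\phi_q)$ a.e., with $\phi_q\in\{0,\pi\}$. On this box define

$$
\zeta^\circ:=W_r(\kappa_{q,j}x_1+\phi_q),\qquad r:=\frac{\omega}{\mu^q_{11}\kappa_{q,j}^2}=e^{2(s-s_j)},\qquad\mu^\circ:=\mu^q.
$$

Outside the boxes put $\zeta^\circ:=\mathbf 1_{E_{k-1}}$ and $\mu^\circ:=\mu$. On the open set $\Omega\setminus\Sigma_k$ we then have

$$
i\omega\zeta^\circ-\nabla\cdot\mu^\circ\nabla\zeta^\circ=i\omega\mathbf 1_{E_k},\qquad|\zeta^\circ|\le C,\qquad|\nabla\zeta^\circ|\le C\sqrt\omega.\tag{3.6}
$$

Let $\psi:=\min(1,\vartheta^{-8}\operatorname{dist}(\cdot,\Sigma_k))$. By Lemma 3.2, $|\{\psi<1\}|\le CL^2\vartheta^4$. The function $v:=\zeta_\omega-\psi\zeta^\circ$ belongs to the complexification of $V$. Testing (3.6) with $\psi\bar v$, and the equation for $\zeta_\omega$ with $\bar v$, gives

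$$
\begin{aligned}i\omega\|v\|^2+\int_\Omega\mu\nabla v\cdot\nabla\bar v={}&\int_\Omega\big[i\omega(b-\psi\mathbf 1_{E_k})+\mu^\circ\nabla\zeta^\circ\cdot\nabla\psi\big]\bar v\\&+\int_\Omega\big[\psi(\mu^\circ-\mu)\nabla\zeta^\circ-\zeta^\circ\mu\nabla\psi\big]\cdot\nabla\bar v.\end{aligned}
$$

The modulus of the left-hand side is at least $c(\omega\|v\|^2+\|\nabla v\|^2)$. Consequently,

$$
\|v\|\le C\big(\|b-\psi\mathbf 1_{E_k}\|+\omega^{-1/2}\vartheta^{-8}+\|\mu^\circ-\mu\|\big).
$$

Poincaré's inequality in $BV$, applied on each cube, yields $\|\mu^\circ-\mu\|^2\le C\|\mu^\circ-\mu\|_1\le C\vartheta^4$. Together with Lemma 3.2, we conclude that

$$
\|\zeta_\omega-\zeta^\circ\|+\|b-\mathbf 1_{E_k}\|\le CL\vartheta^2.
$$

III. *Averaging.* By step II, $D_\omega(\varphi)=\int\varphi\,\mathbf 1_{E_k}(1-\operatorname{Re}\zeta^\circ)\,dx+O(L\vartheta^2)$. The integrand vanishes outside the boxes. Replacing $\varphi$ by its mean value $\varphi^q$ on each cube costs at most $C\vartheta^4\|\nabla\varphi\|\le CL\vartheta^4$. Replacing the periodic factor by its mean (3.5) costs at most $CL\vartheta^7$, because each box is at least $c\vartheta^{-7}$ periods long. By (3.4) we arrive at

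$$
D_\omega(\varphi)=\vartheta e^{-s/2}\sum_jG(s-s_j)\sum_{q\in\mathcal Q_k}\varphi^q\int_qa_j\,dx+O(L\vartheta^2).
$$

Finally, $e^{-s/2}G(s-s_j)\le\frac14$, and $\sum_ja_j\le1$ implies

$$
\sum_j\Big|M_j-\sum_q\varphi^q\int_qa_j\Big|\le\sum_q\int_q|\varphi-\varphi^q|+\Big|\Omega\setminus\bigcup\mathcal Q_k\Big|\,\|\varphi\|_\infty\le CL\vartheta.\qquad\square
$$

The shifts $s_j$ are only $1/L$ apart, so the functions $G(\cdot-s_j)$ are nearly linearly dependent. The next lemma shows that the resulting loss is only exponential in $L$, although there may be as many as $L^2$ of them.

**Lemma 3.4.** *Let $k$ be large. For every $\varphi\in X$ with $\|\varphi\|=1$ and $\varphi\perp Y$ there is $\omega\in[\vartheta^{-20},\vartheta^{-24}]$ such that*

$$
D_\omega(\varphi)\le-\tfrac12\vartheta e^{-14L}.
$$

*Proof.* I. *The moments.* Write $\varphi=\sum_ic_i\varphi_i$, and let $|M|$ be the Euclidean norm of $(M_j)_j$. By (3.3),

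$$
\int_\Omega g_k\varphi^2=\frac N2\sum_ic_i\|\varphi_i\|_\infty(M_{2i-1}-M_{2i})\le CL^3|M|.
$$

By Lemmas 3.1 and 3.2, the left-hand side is at least $c\exp(-CL^{5/8})-CL^2\vartheta$. Moreover, $\sum_jM_j=(g_k-g,\varphi)$ because $\varphi\perp g$. For large $k$ we obtain

$$
|M|\ge e^{-L},\qquad\Big|\sum_jM_j\Big|\le CL\vartheta\le e^{-18L}|M|.\tag{3.7}
$$

II. *The kernel.* Splitting the series at $l=e^s$ shows that $0\le G(s)\le Ce^{-|s|/2}$. For $0<\operatorname{Re}z<4$ we have $\int_{\mathbb R}e^{zs}(1+e^{4s})^{-1}ds=\frac{\pi}{4\sin(\pi z/4)}$. With $z=\frac12+i\nu$, $\nu\in\mathbb R$, this gives

$$
\widehat G(\nu):=\int_{\mathbb R}G(s)e^{i\nu s}\,ds=\frac1{2\pi\sin(\pi z/4)}\sum_{l\ge1\text{ odd}}l^{-3/2+i\nu}.
$$

By convexity, $\sum_{l\ge3\text{ odd}}l^{-3/2}\le\frac12\int_2^\infty t^{-3/2}dt=2^{-1/2}<1$. The term $l=1$ therefore dominates, and

$$
|\widehat G(\nu)|\ge ce^{-\pi|\nu|/4}.
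$$

III. *Choice of the frequency.* Let $f:=\sum_jM_jG(\cdot-s_j)$. The functions $\nu\mapsto e^{i\nu j/L}$ are orthogonal on $(-\pi L,\pi L)$. Plancherel's theorem thus gives

$$
\|f\|^2_{L^2(\mathbb R)}\ge\frac1{2\pi}\int_{-\pi L}^{\pi L}|\widehat G(\nu)|^2\Big|\sum_jM_je^{i\nu j/L}\Big|^2d\nu\ge cLe^{-\pi^2L/2}|M|^2.
$$

Since $\|f\|_{L^\infty(\mathbb R)}\le CL|M|$ and $\pi^2/2<5$, it follows that $\|f\|_{L^1(\mathbb R)}\ge ce^{-5L}|M|$. On the other hand, (3.7) and the decay of $G$ give

$$
\Big|\int_{\mathbb R}f\,ds\Big|\le Ce^{-18L}|M|,\qquad\int_{|s|>14L}|f|\,ds\le CLe^{-13L/2}|M|.
$$

Hence the negative part of $f$ has integral at least $ce^{-5L}|M|$ over $[-14L,14L]$. For large $k$, some $s$ in this interval satisfies $f(s)\le-e^{-6L}|M|\le-e^{-7L}$. For the corresponding $\omega$, Lemma 3.3 yields

$$
D_\omega(\varphi)\le-\vartheta e^{-14L}+CL\vartheta e^{-20L}.\qquad\square
$$

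### 3.4. Time averages of powers

By a *waveform* of generation $k$ we mean a function

$$
w(t)=\sum_{l=1}^3c_l\cos(\omega_lt),\qquad|c_l|\le1,\qquad\omega_l\in[\vartheta^{-20},\vartheta^{-45}]\cap\omega_1\mathbb N.
$$

Fix an integer $n\ge2$ and define

$$
Z_w(t):=\sum_lc_l\operatorname{Re}(e^{i\omega_lt}\zeta_{\omega_l}),\qquad R_w:=\frac{\omega_1}{2\pi}\int_0^{2\pi/\omega_1}Z_w(t)^n\,dt.
$$

Then $Z_w$ is a time-periodic solution of $\partial_tZ+AZ=w'b$. By (3.1), $\|Z_w(t)\|_\infty+\|R_w\|_\infty\le C$.

**Proposition 3.5.** *Let $k$ be large. For every $v\in X$ there are waveforms $w_1,\dots,w_J$ with $J\le L^2$, numbers $\rho_i\ge0$ and $h\in Y$ such that*

$$
v=P\Big(\sum_{i=1}^J\rho_iR_{w_i}+h\Big),\qquad\sum_i\rho_i+\|h\|\le C\vartheta^{-4}\|v\|.
$$

The sign condition $\rho_i\ge0$ matters: for even $n$, reversing the sign of the control does not reverse the sign of $R_w$.

*Proof.* Let $X_0:=X\cap Y^\perp$. We first show:

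$$
\text{for each unit vector }\varphi\in X_0\text{ there is a waveform }w\text{ with }(R_w,\varphi)\ge\vartheta^4.\tag{3.8}
$$

Choose $\omega$ by Lemma 3.4. Since $\varphi\perp b$,

$$
(b\operatorname{Re}\zeta_\omega,\varphi)=-D_\omega(\varphi)\ge\tfrac12\vartheta e^{-14L}.\tag{3.9}
$$

I. *The case $n=2$.* Take $w(t)=\cos(\omega t)$, so that $R_w=\frac12|\zeta_\omega|^2$. We test $i\omega\zeta_\omega+A\zeta_\omega=i\omega b$ with $\bar\zeta_\omega\varphi$, which is admissible because $V\cap L^\infty$ is an algebra. Taking imaginary parts gives

$$
\omega\,\big(|\zeta_\omega|^2-b\operatorname{Re}\zeta_\omega,\varphi\big)=-\operatorname{Im}\int_\Omega\bar\zeta_\omega\,\mu\nabla\zeta_\omega\cdot\nabla\varphi\,dx.
$$

The spectral theorem gives $\|\nabla\zeta_\omega\|\le C\sqrt\omega$, so the right-hand side is $O(L\sqrt\omega)$. By (3.9), $(R_w,\varphi)\ge\frac14\vartheta e^{-14L}-CL\vartheta^{10}\ge\vartheta^4$.

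II. *The case $n\ge3$.* We claim that

$$
\|\zeta_{\omega'}-b\|_1\le C\vartheta^4\qquad\text{for }\omega'\ge\vartheta^{-40}.\tag{3.10}
$$

Indeed, let $\tilde b:=\mathbf 1_{E_k}\min(1,\vartheta^{-16}\operatorname{dist}(\cdot,\partial E_k\cup\partial\Omega))\in V$. Lemma 3.2 gives $\|b-\tilde b\|_1\le C\vartheta^4$, and

$$
\|(\mathcal R_{\omega'}-1)\tilde b\|\le(\omega')^{-1/2}\|A^{1/2}\tilde b\|\le C\vartheta^{20}\vartheta^{-16}.
$$

Now (3.10) follows from the $L^1$-bound in (3.1).

Put $K:=\lceil\vartheta^{-20}\rceil$ and

$$
w(t):=\vartheta^2\cos(\omega t)+w_0(t),\qquad w_0(t):=\cos(K\omega t)+\cos\big(((n-2)K+1)\omega t\big).
$$

This is a waveform for large $k$. By (3.10), (3.1) and $b^2=b$,

$$
Z_w^n=w_0^n\,b+n\vartheta^2w_0^{n-1}\,b\operatorname{Re}(e^{i\omega t}\zeta_\omega)+O(\vartheta^4)\quad\text{in }L^1(\Omega),
$$

uniformly in $t$. All Fourier coefficients of $w_0$ are nonnegative, and $(n-2)K-((n-2)K+1)=-1$. Hence the time average of $w_0^{n-1}e^{i\omega t}$ is real and at least $2^{1-n}$. Using $\varphi\perp b$ and (3.9), we find

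$$
(R_w,\varphi)\ge c\vartheta^3e^{-14L}-CL\vartheta^4\ge\vartheta^4.
$$

This proves (3.8).

III. *Convexification.* Let $\Pi$ be the orthogonal projection onto $X_0$. By (3.8) and separation in finite dimensions, the convex hull of the vectors $\Pi R_w$ contains the open ball of radius $\vartheta^4$ around zero in $X_0$. Carathéodory's theorem gives

$$
\Pi v=\sum_{i=1}^J\rho_i\Pi R_{w_i},\qquad J\le\dim X+1\le L^2,\qquad\rho_i\ge0,\qquad\sum_i\rho_i\le2\vartheta^{-4}\|v\|.
$$

The vector $v-P\sum_i\rho_iR_{w_i}$ lies in $X\cap X_0^\perp=PY$, so it equals $Ph$ for some $h\in Y$. The space $Y$ is fixed and finite-dimensional, and $P$ tends strongly to the identity as $k\to\infty$. Hence $\|h\|\le2\|Ph\|\le C\vartheta^{-4}\|v\|$ for large $k$. $\square$

## 4. Proofs of the main results

After rescaling time and the control by constant factors, we may assume $\xi(0)=1$. This changes neither $A$ nor $E$. Under Assumption 2.2 we then have, on bounded sets,

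$$
\mathcal N(s):=\Xi(s)-s=\gamma s^n+O(|s|^{n+1}),\qquad\gamma\ne0.
$$

### 4.1. Auxiliary results regarding the state equation

Let $\mathcal Tf(t):=\int_0^tAe^{-(t-s)A}f(s)\,ds$. Solutions of (Eq) satisfy

$$
y(t)=e^{-tA}y_0+\int_0^te^{-(t-s)A}Bu(s)\,ds-\mathcal T\mathcal N(y)(t).\tag{4.1}
$$

Writing $Q_t:=(0,t)\times\Omega$ and expanding in eigenfunctions, we obtain

$$
\|\mathcal Tf\|_{L^2(Q_t)}\le\|f\|_{L^2(Q_t)},\qquad\|\mathcal Tf(t)\|_*\le\|f\|_{L^2(Q_t)}.\tag{4.2}
$$

**Lemma 4.1.** *Let $y$ solve* (Eq).

1. *If $y_0$ and the $b_i$ are bounded, then $\|y(t)\|_\infty\le\|y_0\|_\infty+\int_0^t\|Bu(s)\|_\infty\,ds$.*
2. *If $u=0$, then $\|y(t)\|_\infty\le Ct^{-2}\|y_0\|_*$ for $0<t\le1$.*

*Proof.* For part 1, test with $(\pm y-\ell(t))_+$, where $\ell(t)$ is the asserted bound. For part 2, testing with $(1+A)^{-1}y$ gives

$$
\tfrac12\tfrac d{dt}\|y\|_*^2+\xi_\bullet\|y\|^2\le\xi^\bullet\|y\|\,\|y\|_*.
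$$

Thus $\int_0^1\|y\|^2dt\le C\|y_0\|_*^2$. Since $\|y(\cdot)\|$ is nonincreasing, $\|y(t/2)\|\le Ct^{-1/2}\|y_0\|_*$. Now regard (Eq) as a linear equation with the bounded, measurable, uniformly elliptic coefficient $\xi(y)\mu$. The Nash–Moser estimate, see [11], gives $\|y(t)\|_\infty\le Ct^{-d/4}\|y(t/2)\|$, where $C$ depends only on $\Omega$ and the ellipticity bounds. $\square$

Fix a nonnegative Gevrey function $\chi\in C_c^\infty(0,1)$ with $\int\chi^n=1$ and $\sup|\chi^{(p)}|\le C^{p+1}(p!)^2$ for all $p$. Put $\sigma:=\vartheta^6$. The linear response to a short burst of the waveform $w$ is

$$
z_w(t):=\int_0^te^{-(t-s)A}b\;\chi(s/\sigma)\,w'(s)\,ds,
$$

extended by zero to $t<0$.

**Lemma 4.2.** *For large $k$ and every waveform $w$ of generation $k$,*

$$
\sup_{t}\|z_w(t)\|_\infty\le C,\qquad\sup_{t\ge\sigma}\|z_w(t)\|_\infty\le\vartheta^{10k},\qquad\Big\|\frac1\sigma\int_0^\sigma z_w^n\,dt-R_w\Big\|_\infty\le C\vartheta^{14}.
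$$

*Proof.* Let $\omega$ be one of the frequencies of $w$, so that $\omega\sigma\ge\vartheta^{-14}$. Define

$$
I_p(t):=\int_0^t\chi^{(p)}(s/\sigma)\,i\omega e^{i\omega s}e^{-(t-s)A}\mathcal R_\omega^pb\,ds.
$$

Integration by parts and (3.1) give

$$
I_p(t)=\chi^{(p)}(t/\sigma)e^{i\omega t}\mathcal R_\omega^{p+1}b-\frac{I_{p+1}(t)}{i\omega\sigma},\qquad\|I_p(t)\|_\infty\le\omega\sigma\,C^{p+1}(p!)^2.
$$

Applying the recursion twice, and summing real parts over the frequencies, yields

$$
\|z_w(t)-\chi(t/\sigma)Z_w(t)\|_\infty\le C\vartheta^{14}.\tag{4.3}
$$

This proves the first claim. For $t\ge\sigma$ all boundary terms vanish, and $k+1$ applications give $\|I_0(t)\|_\infty\le\vartheta^{14k}C^{k+2}((k+1)!)^2$. Since $\vartheta=\exp(-20\cdot4^k)$, the second claim follows.

Finally, $Z_w^n-R_w$ has a primitive in time that is bounded in $L^\infty$ by $C/\omega_1$. Integrating by parts against $\chi(t/\sigma)^n$ and using (4.3) gives the third claim. $\square$

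### 4.2. One step of the iteration

**Proposition 4.3.** *There is $k_1$ with the following property. Let $k\ge k_1$, $\vartheta^{4k+4}\le\varepsilon\le\vartheta^k$ and $\|y_0\|_\infty\le\varepsilon$. Then there is $u\in C_c^\infty(0,\vartheta^5)$ such that*

$$
\|y(2\tau)\|_\infty\le\vartheta\varepsilon,\qquad\|u\|_{C^p}\le C_p\,\varepsilon^{1/n}\vartheta^{-50(p+1)}\quad\forall p\in\mathbb N_0.
$$

*The constants $C_p$ do not depend on $k$, $\varepsilon$ or $y_0$.*

*Proof.* I. *Definition of the control.* Let $\beta_0:=-|E|^{-1}\int_\Omega y_0\,dx$ if $\Gamma_D=\emptyset$, and $\beta_0:=0$ otherwise. Then $y_0+\beta_0b\perp\ker A$, so there is $v\in X$ with

$$
\gamma Av=P(y_0+\beta_0b),\qquad\|v\|\le C\varepsilon.\tag{4.4}
$$

Take $w_i,\rho_i,h$ from Proposition 3.5, and write $Ah=\beta_1Ab+\beta_2b$ as in Lemma 3.1. Set

$$
t_i:=(i-1)\sigma,\qquad\delta_i:=(\rho_i/\sigma)^{1/n}\le C\varepsilon^{1/n}\vartheta^{-5},\qquad\varkappa(t):=\sigma^{-1}\chi(t/\sigma)^n.
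$$

We define $u:=u_{\rm osc}+u_{\rm lin}$, where

$$
u_{\rm osc}(t):=\sum_{i=1}^J\delta_i\,\chi\Big(\frac{t-t_i}\sigma\Big)w_i'(t-t_i),\qquad u_{\rm lin}:=(\beta_0-\gamma\beta_2)\varkappa+\gamma\beta_1\varkappa'.
$$

The support of $u$ lies in $(0,J\sigma)$, and $J\sigma\le L^2\vartheta^6\le\vartheta^5\le\tau/2$. The bursts have disjoint supports and frequencies at most $\vartheta^{-45}$. Moreover, $\|u_{\rm lin}\|_{C^p}\le C_p\varepsilon\vartheta^{-16-6p}$. This proves the bounds on $u$.

Let $z$ and $z_{\rm lin}$ be the solutions of $\partial_tz+Az=u_{\rm osc}b$ and $\partial_tz_{\rm lin}+Az_{\rm lin}=u_{\rm lin}b$ with zero initial values. Integration by parts in the term containing $\varkappa'$ gives

$$
z_{\rm lin}(\tau)=\int_0^\sigma e^{-(\tau-s)A}\varkappa(s)(\beta_0b-\gamma Ah)\,ds.\tag{4.5}
$$

II. *The nonlinear remainder.* Put $\delta:=\varepsilon^{1/n}\vartheta^{-50}$. Since $\varepsilon\le\vartheta^k$, for large $k$ we have $\delta\le1$ and

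$$
\delta^{n+1}\le\varepsilon\,\vartheta^{k/n-50(n+1)}\le\varepsilon\vartheta^2.
$$

By Lemma 4.1, $|y|+|z|\le C\delta$. Also, $|e^{-tA}y_0|+|z_{\rm lin}|\le C\varepsilon\vartheta^{-16}\le C\delta^n$. Thus (4.1) and (4.2) give $\|y-z\|_{L^2(Q_\tau)}\le C\delta^n$. Since $2n-1\ge n+1$,

$$
\|\mathcal N(y)-\gamma z^n\|_{L^2(Q_\tau)}\le C\delta^{n+1}+C\delta^{n-1}\|y-z\|_{L^2(Q_\tau)}\le C\varepsilon\vartheta^2.
$$

We have $z=\sum_i\delta_iz_{w_i}(\cdot-t_i)$. Let $\tilde z$ equal $\delta_iz_{w_i}(\cdot-t_i)$ on $[t_i,t_i+\sigma)$, and zero for $t\ge J\sigma$. Lemma 4.2 and $\varepsilon\ge\vartheta^{4k+4}$ give

$$
\sup_t\|z(t)-\tilde z(t)\|_\infty\le CL^2\vartheta^{10k}\le\varepsilon\vartheta^2.
$$

In particular, $\|z(\tau)\|_\infty\le\varepsilon\vartheta^2$. Inserting these estimates and (4.5) into (4.1), and using (4.2), we obtain

$$
\|y(\tau)-\hat y\|_*\le C\varepsilon\vartheta^2,\qquad\hat y:=e^{-\tau A}y_0+\int_0^{J\sigma}e^{-(\tau-s)A}\big(\beta_0\varkappa(s)b-\gamma A\Phi(s)\big)\,ds,\tag{4.6}
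$$

where $\Phi:=\tilde z^n+\varkappa h$. By Lemma 4.2 and Proposition 3.5,

$$
\int_0^{J\sigma}\|\Phi\|\,ds\le C\varepsilon\vartheta^{-4},\qquad\Big\|P\int_0^{J\sigma}\Phi\,ds-v\Big\|\le C\varepsilon\vartheta^{10}.\tag{4.7}
$$

III. *Low modes.* For $0\le s\le J\sigma$, the operator $(e^{-(\tau-s)A}-e^{-\tau A})P$ has norm at most $\Lambda J\sigma$. Replacing $e^{-(\tau-s)A}$ by $e^{-\tau A}$ in $P\hat y$ therefore costs at most $C\Lambda^2J\sigma\,\varepsilon\vartheta^{-4}\le CL^5\varepsilon\vartheta^2$. By (4.7), what remains is

$$
e^{-\tau A}\big(Py_0+\beta_0Pb-\gamma Av\big)+O(\Lambda\varepsilon\vartheta^{10}).
$$

The first term vanishes by (4.4). Hence $\|P\hat y\|\le CL^5\varepsilon\vartheta^2$.

IV. *High modes.* Since $J\sigma\le\tau/2$ and $\Lambda\tau=L^{9/8}$, for large $k$ we have

$$
\|(1-P)\hat y\|\le C\varepsilon\vartheta^{-4}\sup_{\lambda>\Lambda}(1+\lambda)e^{-\lambda\tau/2}\le C\varepsilon\vartheta^{-4}\tau^{-1}e^{-L^{9/8}/4}\le\varepsilon\vartheta^2.
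$$

Together with (4.6) and step III, this gives $\|y(\tau)\|_*\le CL^5\varepsilon\vartheta^2$. The control vanishes on $[\tau,2\tau]$, so Lemma 4.1 yields

$$
\|y(2\tau)\|_\infty\le C\tau^{-2}L^5\varepsilon\vartheta^2\le\vartheta\varepsilon.\qquad\square
$$

### 4.3. Main results: Proofs of Theorems 2.3 and 2.4 and Corollary 2.5

*Proof of Theorem 2.3.* Let $E$ be the set from Section 3.2. Arrange the thresholds

$$
\varepsilon=\vartheta_k^i,\qquad k\ge k_1,\quad k\le i\le4k+3,
$$

in decreasing order. Since $\vartheta_k^{4k+4}=\vartheta_{k+1}^{k+1}$, the successor of a threshold $\varepsilon$ of generation $k$ is always $\vartheta_k\varepsilon$.

Let $y_0\neq0$ be small. Start from the smallest threshold that is at least $\|y_0\|_\infty$, and call its generation $k_*$. Then $k_*\to\infty$ as $\|y_0\|_\infty\to0$. Apply Proposition 4.3 to this threshold and to each subsequent one, and concatenate the controls. The total duration $T_*$ and the total time of activity satisfy

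$$
T_*\le\sum_{k\ge k_*}2(3k+4)\,4^{-k/8},\qquad|\operatorname{supp}u|\le\sum_{k\ge k_*}(3k+4)\,\vartheta_k^5.
$$

These are smaller than $T$ and $\rho$, respectively, if $\varepsilon_0$ is small.

Fix $\theta'\in(\theta,1/n)$. For each $p$, a step with threshold $\varepsilon\le\vartheta_k^k$ satisfies

$$
\|u\|_{C^p}\le C_p\,\varepsilon^{1/n}\vartheta_k^{-50(p+1)}\le(\vartheta_k\varepsilon)^{\theta'}\tag{4.8}
$$

once $k$ is large in terms of $p$ and $\theta'$. Hence all derivatives of $u$ tend to zero as $t\nearrow T_*$, and the extension of $u$ by zero belongs to $C_c^\infty(0,T)$.

Every threshold used satisfies $\vartheta_k\varepsilon<\|y_0\|_\infty$. For the prescribed $p$ and small $\varepsilon_0$, (4.8) thus gives $\|u\|_{C^p}\le\|y_0\|_\infty^{\theta'}$. The margin $\theta'-\theta$ absorbs the constants from the rescaling of time.

Finally, $y\in C([0,T];L^2(\Omega))$, and its values at the ends of the steps tend to zero. Therefore $y(T_*)=0$, and $y(T)=0$ by uniqueness. $\square$

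*Proof of Theorem 2.4.* Comparison with the Dirichlet Laplacian on a cube in $\Omega$ gives $\lambda_j\le Cj^{2/d}\le Cj$.

*Part 1.* Suppose that every $\varphi_j$, $j\ge j_0$, is steered to zero by a control $u^j$ in some time $T_j$. The functions

$$
F_j(\lambda):=\int_0^{T_j}e^{-\lambda(T_j-t)}u^j(t)\,dt\in\mathbb C^m
$$

are entire, and bounded for $\operatorname{Re}\lambda>0$. They satisfy

$$
F_j(\lambda_i)\cdot B^*\varphi_i=-\delta_{ij}e^{-\lambda_jT_j},\qquad i,j\ge j_0.\tag{4.9}
$$

By this biorthogonality, each eigenvalue occurs at most $m$ times among the $\lambda_j$, $j\ge j_0$.

Among the minors of the matrix with columns $F_j$ that do not vanish identically, choose one of maximal size. Call it $\Delta$, and let $j_1,\dots,j_r$ be its columns. By Cramer's rule, $\Delta F_j$ is a linear combination of $F_{j_1},\dots,F_{j_r}$ with entire coefficients. For $j\notin\{j_1,\dots,j_r\}$, evaluate this identity at $\lambda_j$ and multiply by $B^*\varphi_j$. Then (4.9) gives $\Delta(\lambda_j)=0$.

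Since $\Delta\not\equiv0$ is bounded in the right half-plane, the Blaschke condition yields $\sum_j\lambda_j/(1+\lambda_j^2)<\infty$. This contradicts $\lambda_j\le Cj$. The assertion on multiples follows by linearity.

*Part 2.* We may assume $\theta\le1$ and $T\le1$. For large $\Lambda$ we have $\dim X_\Lambda\ge c\Lambda$. Hence there are an integer $r\ge c_1\Lambda$, with $c_1>0$ independent of $\Lambda$ and $T$, and a unit vector $\varphi\in X_\Lambda$ such that $(b_i,A^l\varphi)=0$ for all $i\le m$ and $0\le l<r$. If $T\le c_1e^{-2}$, Taylor's formula gives

$$
|(b_i,e^{-tA}\varphi)|\le C\frac{(\Lambda T)^r}{r!}\le Ce^{-c_1\Lambda},\qquad0\le t\le T.
$$

Let $\varepsilon:=e^{-c_1\Lambda}$ and $y_0:=\varepsilon\varphi$, so that $\|y_0\|_\infty\le C\Lambda\varepsilon$. Suppose that $y(T)=0$ for a control with $\|u\|_{L^1}\le C(\Lambda\varepsilon)^\theta$. By Lemma 4.1, $|y|\le C(\Lambda\varepsilon)^\theta$. Testing (4.1) at time $T$ with $\varphi$ and using (4.2), we find

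$$
\varepsilon e^{-\Lambda T}\le C(\Lambda\varepsilon)^\theta e^{-c_1\Lambda}+C\Lambda^{1/2}(\Lambda\varepsilon)^{n\theta}.
$$

Consequently, $e^{-\Lambda T}\le C\Lambda^{n+1}\big(e^{-c_1\theta\Lambda}+e^{-c_1(n\theta-1)\Lambda}\big)$. This is false for large $\Lambda$ if $T<c_1\min(\theta,n\theta-1)$. $\square$

*Proof of Corollary 2.5.* If $\Gamma_D=\emptyset$, first apply a smooth, compactly supported, admissible control with $|E|\int u\,dt=-\int_\Omega y_0\,dx$. This is possible on a sufficiently long interval, and it leaves a state of mean zero.

In either case, Poincaré's inequality shows that the subsequent free solution decays exponentially in $L^2$. By Lemma 4.1 it also decays in $L^\infty$. After a finite waiting time, Theorem 2.3 therefore provides a control that reaches zero and respects the bounds. The state stays at zero afterwards.

The feasible set of the optimization problem is thus nonempty. A minimizing sequence has a subsequence whose controls converge weakly-$*$ in $L^\infty(0,T)$. By the energy estimate and the Aubin–Lions lemma, we may assume that the states converge weakly in $L^2(0,T;V)\cap H^1(0,T;V^*)$ and strongly in $L^2(Q_T)$. We can then pass to the limit in (Eq) and in the terminal constraint. Weak lower semicontinuity of the control costs finishes the proof. $\square$

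### 4.4. Limitations of the approach

The restriction on the dimension is intrinsic to our argument. Step IV of Proposition 4.3 needs $\Lambda/L\to\infty$, while Lemma 3.4 needs $\dim X_\Lambda\lesssim L^2$. These requirements are compatible only for $d<4$, and we make no claim in higher dimensions.

The set $E$ has structure at infinitely many scales, and the radius $\varepsilon_0$ produced by the proof is extremely small. The result establishes feasibility but does not provide a numerical method. We do not know whether a ball can serve as $E$.

Compared with [15], we require a Lipschitz boundary and $\mu\in BV$, but no $W^{1,p}$-isomorphism property. Bounded variation is used only in step II of Lemma 3.3. Nonconstant functions $\xi$ that are flat at zero are not covered, nor is the endpoint exponent $\theta=1/n$.

## 5. Illustration

The numerical example of [15] is posed on the unit disc with Dirichlet conditions, $\mu=I$, and

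$$
\xi(s)=\frac12+\frac1{1+e^{-20s}}=1+5s+O(s^3).
$$

Its actuators are the indicator functions of eight discs of radius $1/5$. Assumptions 2.1 and 2.2 hold with $n=2$, and so does (S).

By Theorem 2.3, we may discard seven of the actuators and remove a suitable set of arbitrarily small area from the eighth. The remaining actuator makes the system locally null controllable in any time, with smooth controls satisfying $\|u\|_{C^p}\le\|y_0\|_\infty^\theta$ for any prescribed $p$ and $\theta<1/2$. By Corollary 2.5, it brings every initial state in $L^2(\Omega)$ to rest in finite time, under arbitrarily tight bounds $u_a<0<u_b$.

The disc has infinitely many multiple eigenvalues. Infinitely many eigenfunctions are therefore orthogonal to $\mathbf 1_E$, and the control does not act on them at linear order. All these directions are recovered by the nonlinearity, with smooth controls. This is the situation asked about in [6], up to the endpoint $\theta=1/2$. If $\xi$ is replaced by the constant $\xi(0)$, Theorem 2.4 shows that neither the eight original actuators nor any other finite family gives null controllability.

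## References

[1] A.A. Agrachev and A.V. Sarychev, Controllability of 2D Euler and Navier–Stokes equations by degenerate forcing. *Comm. Math. Phys.* **265** (2006) 673–697.

[2] F. Alabau-Boussouira, P. Cannarsa and C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control. arXiv:2105.05732.

[3] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets. *J. Eur. Math. Soc.* **16** (2014) 2433–2475.

[4] W. Arendt and A.F.M. ter Elst, Gaussian estimates for second order elliptic operators with boundary conditions. *J. Operator Theory* **38** (1997) 87–130.

[5] S.A. Avdonin and S.A. Ivanov, Families of exponentials. Cambridge University Press, Cambridge (1995).

[6] K. Beauchard and F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations. *J. Math. Pures Appl.* **136** (2020) 22–91. See Theorem 6 and Remark 1.18 of arXiv:1712.09790.

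[7] N. Burq and I. Moyano, Propagation of smallness and control for heat equations. *J. Eur. Math. Soc.* **25** (2023) 1349–1377.

[8] E. Casas, R. Herzog and G. Wachsmuth, Analysis of spatio-temporally sparse optimal control problems of semilinear parabolic equations. *ESAIM: COCV* **23** (2017) 263–295.

[9] J.-M. Coron, Control and nonlinearity. American Mathematical Society, Providence, RI (2007).

[10] J.-M. Coron and E. Crépeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths. *J. Eur. Math. Soc.* **6** (2004) 367–398.

[11] D. Daners, Heat kernel estimates for operators with boundary conditions. *Math. Nachr.* **217** (2000) 13–41.

[12] A. Duca, E. Pozzoli and C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories. arXiv:2407.10521.

[13] H.O. Fattorini and D.L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension. *Arch. Rational Mech. Anal.* **43** (1971) 272–292.

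[14] R. Herzog, G. Stadler and G. Wachsmuth, Directional sparsity in optimal control of partial differential equations. *SIAM J. Control Optim.* **50** (2012) 943–963.

[15] F. Hoppe and I. Neitzel, Purely time-dependent optimal control of quasilinear parabolic PDEs with sparsity enforcing penalization. *ESAIM: COCV* **28** (2022).

[16] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* **20** (1995) 335–356.

[17] X. Liu and X. Zhang, Local controllability of multidimensional quasi-linear parabolic equations. *SIAM J. Control Optim.* **50** (2012) 2046–2064.

[18] F. Marbach, Time-iteration methods for controllability. arXiv:2602.19272.

[19] V. Nersesyan, Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension. arXiv:1901.04890.

[20] E.M. Ouhabaz, Analysis of heat equations on domains. Princeton University Press, Princeton, NJ (2005).

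[21] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.* **44** (2009) 159–181.
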